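# Composing Many Entropic Policies a Few at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergence correction (DC) turns the maximum entropy policies of two tasks into the optimal policy for any mixture of their rewards. We ask how many tasks must be corrected jointly in order to compose all the tasks of a large library. The answer is bounded independently of the numbers of tasks, states and actions. Let $R$ be the effective horizon divided by the temperature. Suppose that the corrections of all groups of $k$ tasks are known, and measure the minimax error for a new mixture in units of temperature. Up to factors $R^{o(1)}$, this error stays at its trivial value $R$ until $k\approx R$ and then falls as $R^2/k$ until $k\approx R^2$. After that it decays exponentially. If the corrections are known to accuracy $\epsilon^2$, groups of size $\Theta(R^2\log(1/\epsilon))$ are necessary and sufficient for accuracy $\epsilon$. The upper bounds come from an explicit family of linear rules, which contains the DC-Cheap heuristic. Without entropy regularization no fixed group size suffices.

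## 1. Introduction

A library of skills is most useful when it can be recombined without further learning. Haarnoja et al. (2018) proposed doing this in maximum entropy (max-ent) reinforcement learning by averaging action-value functions. Hunt et al. (2019) showed that the error of this average is an accumulated divergence between the base policies, and that it can be learned and subtracted. Their identity holds for any number of tasks. Their algorithm, however, learns one correction per pair, and they caution that corrections for many tasks are harder to estimate.

This leaves a local-to-global question. Suppose we know how well every two tasks fit together, or every three, or every $k$. How much do we know about how all $N$ fit together? There could be conflicts that appear only when nearly all the tasks are present. We show that entropy regularization makes such conflicts exponentially weak, and we find the order at which this decay begins.

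We prove the following.

1. A fixed linear combination of $k$-task corrections approximates every $N$-task correction, with error exponentially small in $k$. Neither the formula nor the bound depends on $N$ or on the dynamics.
2. Pairs do not suffice, even for four tasks. With horizon-to-temperature ratio $R$, groups of size $R^{2-o(1)}$ are needed, even if their corrections are known exactly. Below that size we determine the minimax error up to $R^{o(1)}$.
3. When the corrections carry polynomially small errors, we determine the necessary group size up to an absolute constant.

## 2. Background

### 2.1 Multi-task Max-Ent RL

The tasks share measurable state and action spaces, a transition kernel $p$, a discount $\gamma<1$ and a temperature $\alpha>0$. The action space carries a finite nonzero measure $da$, such as counting measure or volume on a box. The rewards $r_1,\dots,r_N$ are bounded and are scaled so that $|r_i-r_j|\le1$ everywhere. Put

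$$R=\frac1{\alpha(1-\gamma)}.$$

We assume $R\ge1$ throughout, and $\gamma\ge1/2$ in the lower bounds.

A *mixture* is a probability vector $w$ on the tasks. Its reward is $r_w=\sum_iw_ir_i$, and its optimal action-value solves

$$Q^*_w(s,a)=r_w(s,a)+\alpha\gamma\,\mathbb E_{s'\sim p(\cdot|s,a)}\log\int e^{Q^*_w(s',a')/\alpha}\,da'.$$

The optimal policy is $\pi_w^*\propto e^{Q^*_w/\alpha}$. We write $Q^i$ and $\pi_i$ for the solution of task $i$.

We use the standard fact that the max-ent regret of a policy $\pi$ is

$$\alpha\,\mathbb E_\pi\sum_{t\ge0}\gamma^t\,\mathrm{KL}\big(\pi(\cdot|s_t)\,\|\,\pi_w^*(\cdot|s_t)\big) \tag{1}$$

(see O'Donoghue, 2022).

### 2.2 Compositional Optimism and Divergence Correction

Compositional optimism (CO) estimates $Q_w^*$ by $\sum_iw_iQ^i$. Its error is the *divergence correction*

$$C_w=\sum_iw_iQ^i-Q^*_w .$$

Optimal values are convex and $(1-\gamma)^{-1}$-Lipschitz in the reward, so $0\le C_w\le\alpha R$. Hunt et al. (2019) proved that

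$$C_w(s,a)=-\alpha\gamma\,\mathbb E_{s'}\log\int\prod_i\pi_i(a'|s')^{w_i}\,e^{-C_w(s',a')/\alpha}\,da'. \tag{2}$$

This recursion involves no rewards, and only the policies that have positive weight. For two tasks with weights $(b,1-b)$, they also proposed the heuristic *DC-Cheap*, $C_b\approx4b(1-b)C_{1/2}$.

## 3. Composing Policies from Low-Order Corrections

The *order* of a mixture is its number of nonzero weights. An *order-$k$ rule* receives the rewards, the exact base values $Q^i$ and a target mixture $w$. For every mixture $v$ of order at most $k$, it also receives a function $\tilde C_v$ with

$$\|\tilde C_v-C_v\|_\infty\le\alpha\eta .$$

It returns an estimate $\hat C_w$. The rule may combine information from all states and may use unlimited computation. It does not see the transition kernel, with which it could solve the target task directly.

Define the minimax error

$$\mathcal E(k,\eta)=\inf_{\text{rules}}\ \sup\ \frac{\|\hat C_w-C_w\|_\infty}{\alpha}.$$

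The supremum is over all $N$, all task families with the given $\alpha$ and $\gamma$, all targets and all admissible data. The error is nonincreasing in $k$.

These units are the relevant ones for control. If the error is at most $\epsilon$, the Boltzmann policy of $\sum_iw_iQ^i-\hat C_w$ is within a factor $e^{\pm2\epsilon}$ of $\pi^*_w$ at every state and action.

### 3.1 Extrapolated Divergence Correction

Draw $n$ tasks independently from $w$, and let $\hat w_n$ be their empirical distribution. This mixture has order at most $n$. The sample hides some of the conflict in $w$, and we recover the missing part by extrapolating to $n=\infty$. For positive integers $m$ and $q$, define

$$\hat C^{m,q}_w=\sum_{j=1}^m\lambda_j\,\mathbb E\,\tilde C_{\hat w_{jq}},\qquad \lambda_j=\frac{(-1)^{m-j}j^m}{j!\,(m-j)!}. \tag{3}$$

This is a rule of order $mq$. With exact data, $m=q=1$ gives CO. The choice $m=2$, $q=1$ gives

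$$\hat C_w^{2,1}=4\sum_{i<j}w_iw_j\,C_{(e_i+e_j)/2},$$

which for two tasks is exactly DC-Cheap.

**Theorem 3.1 (Extrapolated DC).** *For every task family, every mixture $w$ and all $m,q\ge1$,*

$$\frac{\|\hat C^{m,q}_w-C_w\|_\infty}{\alpha}\le2\left(\frac{131R^2}{q}\right)^m+\frac{6^m}2\,\eta .$$

*For $m=1$ the left side is also at most $\min\{R,4R^2/q\}+\eta$.*

The proof is in Appendix A.1.

In particular $\mathcal E(k,0)\le\min\{R,4R^2/k\}$. Taking $q$ to be a large constant multiple of $R^2$ gives $\mathcal E(k,0)\le c_1e^{-c_2k/R^2}$ for $k\ge R^2$, with absolute constants $c_1,c_2>0$.

When $N$ is large, the sampled reward $r_{\hat w_n}$ can be far from $r_w$ in the supremum norm. Transfer bounds based on the distance between tasks therefore do not explain the theorem. It follows from cancellation between the sampled tasks.

### 3.2 Limits of Low-Order Composition

The exponential decay starts only at order $R^2$. Our next result shows that no rule can start it much earlier.

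**Theorem 3.2 (Low Orders).** *For every $\delta\in(0,1)$ there is an $R_0$ such that, for $R\ge R_0$ and $1\le k\le R^{2-\delta}$,*

$$\mathcal E(k,0)\ge R^{-\delta}\min\{R,\,R^2/k\}.$$

*Moreover, any policy computed from exact order-$k$ data has worst-case regret at least $\alpha$ times the right side.*

The proof is in Appendix A.3.

So, in worst-case value error, knowing every correction of order up to $R$ improves on CO by at most a factor $R^{o(1)}$. Between orders $R$ and $R^{2-\delta}$, the plain average $\mathbb E\,C_{\hat w_k}$ is optimal up to such a factor. The proof builds tasks whose joint compatibility encodes Boolean formulas of nearly maximal approximate degree.

**Theorem 3.3 (High Orders).** *Let $k\ge R^2$. Then*

$$\mathcal E(k,0)\ge\tfrac1{120}e^{-8\pi k/R}.$$

*For every $\kappa\ge1$ and every $\eta\ge\kappa^2e^{-2\kappa^2k/R^2}$,*

$$\mathcal E(k,\eta)\ge\tfrac1{120}e^{-64\kappa k/R^2}.$$

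*Both bounds already hold with two actions and $2k$ tasks.*

The proof is in Appendix A.4.

**Corollary 3.4 (Optimal Order).** *There is an absolute $\epsilon_0>0$ such that, for all $R\ge1$ and $\epsilon\le\epsilon_0$, the least $k$ with $\mathcal E(k,\epsilon^2)\le\epsilon$ is*

$$\Theta\!\left(\frac{\log(1/\epsilon)}{\alpha^2(1-\gamma)^2}\right).$$

*The implied constants are absolute, and rule (3) attains this order.*

The proof is in Appendix A.5.

## 4. Extrapolated DC Algorithm

Rule (3) uses only empirical mixtures of at most $k=mq$ draws. There are at most $\binom{N+k}k$ of these, which is polynomial in $N$ for fixed $R$ and $\epsilon$.

**Training.** Learn the base policies. For each empirical mixture $v$ of $q,2q,\dots,mq$ draws, fit $\tilde C_v$ to (2) and clip it to $[0,\alpha R]$.

**Transfer to $w$.**

1. Draw $k$ tasks independently from $w$.
2. Form $\sum_j\lambda_j\tilde C_{\hat w_{jq}}$, using the first $jq$ draws in term $j$.
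3. Average over repetitions to obtain $\hat C_w$.
4. Act with the Boltzmann policy of $\sum_iw_iQ^i-\hat C_w$.

Each repetition lies in an interval of length at most $6^m\alpha R/2$. With the parameters of Appendix A.5, Hoeffding's inequality shows that $O(R^2\epsilon^{-3}\log(2/\delta))$ repetitions give sampling error at most $\alpha\epsilon$ at a given state and action, with probability $1-\delta$. This number does not depend on $N$.

## 5. Tabular Examples

### 5.1 A conflict that no triple reveals

An agent chooses between two doors. One leads to a uniformly random $x\in\{\pm1\}^4$ of even parity, and the other to a uniformly random $x$ of odd parity. The agent sees $x$ and chooses a sign $a$. From then on it receives $ax_i/2$ per step on task $i$.

Any three coordinates of $x$ are uniform behind either door. Exchanging the doors therefore changes no base value and no correction of order at most three.

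Put $\beta=\gamma R/2$. For the uniform mixture, the odd door is better by

$$\alpha\gamma\big(\log\cosh(\beta/2)-\tfrac14\log\cosh\beta\big)\ge\alpha\gamma(\beta/4-\log2).$$

By Lemma A.4, any policy built from pairs and triples has regret at least

$$\frac{\gamma^2}{16(1-\gamma)}-\tfrac32\alpha\log2$$

for one of the two arrangements. At low temperature this is a constant fraction of the range of returns.

### 5.2 Composition without entropy

Let $\alpha=0$, and fix $k<N$. Behind the first door, every action leads to a permanent reward of 1 on all tasks. Behind the second, the agent selects $k$ tasks and receives a permanent reward of 1 on those alone.

The doors have equal value for every mixture of order at most $k$. For the uniform mixture their values differ by $\gamma^2(1-k/N)/(1-\gamma)$. Letting $N$ grow shows that the worst-case error stays bounded away from zero, however large $k$ is.

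## 6. Discussion

We have shown that the divergence correction of arbitrarily many tasks is determined, to any fixed accuracy, by interactions of bounded order. That order is essentially the square of the horizon-to-temperature ratio.

The closest work is that of Hunt et al. (2019) and its extension to nonlinear reward compositions by Adamczyk et al. (2023). Both obtain the exact correction from a Bellman equation for the target itself. Todorov (2009) and van Niekerk et al. (2018) give closed-form compositions for restricted classes of tasks. Generalized policy improvement (Barreto et al., 2017) applies broadly, with a loss bound that depends on the distance to a solved task. Letcher et al. (2026) study when value functions determine the dynamics; in our hard instances even all low-order value functions together do not. We know of no earlier bounds on the order of interaction that composition requires.

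Several of our tools are borrowed.

- Sampling a sparse mixture is Maurey's empirical method (Pisier, 1981).
- Extrapolation in the sample size goes back to Butzer (1953) and the generalized jackknife (Schucany et al., 1971). Chassagneux et al. (2022) prove dimension-free expansions of any fixed order and use the same weights $\lambda_j$. For growing orders, Schäfer (2024) treats the iterated bootstrap, and Chang and Kuchibhotla (2026) treat derivative-based estimators under an effective-dimension condition. Lemma A.3 gives the remainder we need, which is uniform in both order and dimension.
- The sector argument in Lemma A.1 is familiar from work on zeros of partition functions (Barvinok, 2016).
- Our question is analogous to approximate inclusion–exclusion (Linial and Nisan, 1990). Theorem 3.2 uses the link between approximate degree and bounded indistinguishability (Bogdanov et al., 2016), the standard block composition of dual witnesses, and the formulas of Sherstov (2022).

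Some gaps remain. Theorem 3.2 loses a factor $R^\delta$. For exactly known corrections and $k\to\infty$, we locate the exponential decay rate only between constant multiples of $R^{-2}$ and $R^{-1}$. The lower bounds use a random transition, so deterministic systems may be easier. Finally, the bounds are worst-case and the constants are large. We have not tested whether small values of $m$ and $q$ help in practice.

## A. Proofs

### A.1 Extrapolated DC

Fix $(s,a)$ and put $F(v)=Q^*_v(s,a)/\alpha$ for all $v\in\mathbb R^N$. For $\zeta\in\mathbb C^N$ use the seminorm $\|\zeta\|=\|\sum_i\zeta_ir_i\|_\infty$. On real vectors $F$ is $R$-Lipschitz, and any two mixtures are at distance at most 1.

**Lemma A.1.** *$F$ extends holomorphically to $\Omega=\{v\in\mathbb C^N:\|\mathrm{Im}\,v\|<\pi/(2R)\}$. For real $v$ and complex $\zeta$ with $\|\zeta\|\le1/R$,*

$$|F(v+\zeta)-F(v)|\le2.$$

*Proof.* For $v\in\Omega$ let $\theta=R\|\mathrm{Im}\,v\|<\pi/2$. Run soft Q-iteration with the principal logarithm:

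$$U_0=0,\qquad U_{n+1}=r_v/\alpha+\gamma\,\mathbb E_{s'}\,\mathrm{Log}\int e^{U_n(s',a')}\,da'.$$

Suppose $|\mathrm{Im}\,U_n|\le\theta$. Then the integral lies in the convex cone $|\arg z|\le\theta$, and its real part is at least $\cos\theta\int e^{\mathrm{Re}\,U_n}da'>0$. So the logarithm is defined, and

$$|\mathrm{Im}\,U_{n+1}|\le(1-\gamma)\theta+\gamma\theta=\theta .$$

The same estimates bound each iterate uniformly in state and action, and locally uniformly in $v$. Each iterate is therefore holomorphic on $\Omega$.

The map $z\mapsto\tanh(z/2)$ takes the strip $|\mathrm{Im}\,z|<\pi/2$ conformally onto the unit disc. The functions $\tanh(U_n(s,a)/2)$ are thus uniformly bounded, and they converge on $\mathbb R^N$. By Montel's theorem and uniqueness of continuation from $\mathbb R^N$, they converge on $\Omega$ to a holomorphic function. By the maximum principle its values lie in the open disc. This extends $F$, with $|\mathrm{Im}\,F|<\pi/2$.

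Now apply the Schwarz lemma to $z\mapsto\tanh\big((F(v+z\zeta)-F(v))/2\big)$ on $|z|<\pi/2$. At $z=1$ it gives $|F(v+\zeta)-F(v)|\le2\,\mathrm{artanh}(2/\pi)<2$. ∎

Fix the target $w$, and let $\xi=e_I-w$ with $I\sim w$. Then $\mathbb E\xi=0$ and $\|\xi\|\le1$. Define

$$\Delta_zH(v)=\mathbb E\,H(v+z\xi)-H(v).$$

**Lemma A.2.** *For real $v$, $l\ge1$ and $|z|\le1/(lR)$,*

$$|\Delta_z^lF(v)|\le2\,(2l^2R^2|z|^2)^l .$$

*Proof.* Consider $\Psi(z_1,\dots,z_l)=\Delta_{z_1}\cdots\Delta_{z_l}F(v)$ on the polydisc $|z_j|\le1/(lR)$. It is a signed sum of $2^l$ averages of terms $F(v+\zeta)-F(v)$ with $\|\zeta\|\le1/R$. Hence $|\Psi|\le2^{l+1}$.

On the set $z_j=0$ the function $\Psi$ vanishes, and so does $\partial_{z_j}\Psi$ because $\mathbb E\xi=0$. Thus $\Psi/\prod_jz_j^2$ is holomorphic. The maximum principle bounds it by $2^{l+1}(lR)^{2l}$. ∎

Let $M_n=\mathbb EF(\hat w_n)$. Since $\hat w_n=w+\frac1n\sum_{j\le n}\xi_j$ for independent copies $\xi_j$, we have $M_n=(1+\Delta_{1/n})^nF(w)$. It follows that

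$$|M_n-F(w)|\le\min\{R,\,4R^2/n\}. \tag{4}$$

The first bound is the Lipschitz estimate, and it implies the second when $n<R$. For $n\ge R$, telescope and use Lemma A.2 with $l=1$.

**Lemma A.3.** *For every $m\ge1$ there is a polynomial $P$ of degree less than $m$ such that $P(0)=F(w)$ and, for all $n\ge1$,*

$$|M_n-P(1/n)|\le3\,(24mR^2/n)^m .$$

*Proof.* Put $t_0=1/(12mR^2)$. For $1\le l<m$ define

$$\varphi_l(z)=\frac{\prod_{i=0}^{l-1}(1-iz)}{l!\,z^l}\,\Delta_z^lF(w),$$

where $i$ is an integer index. Then $\varphi_l(1/n)=\binom nl\Delta^l_{1/n}F(w)$. By Lemma A.2, $\varphi_l$ is holomorphic on $|z|\le t_0$ and vanishes at 0. Using $l!\ge(l/e)^l$, on this disc

$$|\varphi_l(z)|\le2\big(\tfrac{13}{12}\cdot2elR^2t_0\big)^l\le2\,(13e/72)^l\le2\cdot2^{-l}.$$

So $\Phi=\sum_{l=1}^{m-1}\varphi_l$ is bounded by 2. Its Taylor coefficients satisfy $a_0=0$ and $|a_d|\le2t_0^{-d}$. Set

$$P(z)=F(w)+\sum_{d=1}^{m-1}a_dz^d,\qquad t=\frac1n,\qquad y=\frac{2t}{t_0}=\frac{24mR^2}n .$$

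Suppose first that $y\le1$. With $\Delta=\Delta_t$, Newton's formula with remainder reads

$$(1+\Delta)^n=\sum_{l<m}\binom nl\Delta^l+\sum_{i=0}^{n-m}\binom{n-1-i}{m-1}(1+\Delta)^i\Delta^m .$$

The coefficients of the second sum add up to $\binom nm$, and $1+\Delta$ is an average of real translations. Lemma A.2 gives

$$|M_n-F(w)-\Phi(t)|\le2\binom nm(2m^2R^2t^2)^m\le2(ey/12)^m\le y^m .$$

The Taylor tail of $\Phi$ is at most $2\sum_{d\ge m}(y/2)^d\le2y^m$. Adding the two bounds proves the claim.

If $y>1$, then $|P(t)-F(w)|\le2\sum_{d=1}^{m-1}(y/2)^d\le2y^m$. Also $|M_n-F(w)|\le y\le y^m$ by (4). ∎

*Proof of Theorem 3.1.* For $0\le d<m$, the sum $\sum_j\lambda_jj^{-d}$ is $1/m!$ times the $m$th forward difference of $x^{m-d}$ at 0. It equals 1 for $d=0$ and 0 otherwise. Hence $\sum_j\lambda_jP(1/(jq))=F(w)$.

Since $m^m/m!\le e^{m-1}$, Lemma A.3 yields

$$\Big|\sum_j\lambda_jM_{jq}-F(w)\Big|\le3\Big(\frac{24mR^2}q\Big)^m\frac{2^m}{m!}\le2\Big(\frac{131R^2}q\Big)^m .$$

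Because $\mathbb E\hat w_n=w$, we have $\mathbb E\,C_{\hat w_n}(s,a)-C_w(s,a)=-\alpha(M_n-F(w))$. Errors in the data add at most $\alpha\eta\sum_j|\lambda_j|$, and $\sum_j|\lambda_j|\le2^mm^m/m!\le6^m/2$. The extra bound for $m=1$ follows from (4). ∎

### A.2 Twin MDPs

Both lower bounds use one construction. Its ingredients are:

- an even number $A$ of actions;
- a finite set of *menu states* $Z$, with two distributions $\mu_+$ and $\mu_-$ on it;
- payoffs $\phi_i(Z,a)\in[-1,1]$ and real offsets $b_a$.

At the start state $s_0$, half of the actions lead to $Z\sim\mu_+$ and half lead to $Z\sim\mu_-$. At $Z$, action $a$ leads to an absorbing state that pays $\phi_i(Z,a)/2+b_a/(\gamma R)$ per step on task $i$. All other rewards are zero, so $|r_i-r_j|\le1$. The *twin* MDP exchanges $\mu_+$ and $\mu_-$.

Put $\beta=\gamma R/2\in[R/4,R/2]$, and define

$$L_v(Z)=\log\sum_a\exp\Big(b_a+\beta\sum_iv_i\phi_i(Z,a)\Big),\qquad g_v=\gamma\big(\mathbb E_{\mu_+}L_v-\mathbb E_{\mu_-}L_v\big).$$

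**Lemma A.4.** *Suppose that $g_{e_i}=0$ for all $i$, and that $|g_v|\le2\eta$ for all mixtures $v$ of order at most $k$. Then $\mathcal E(k,\eta)\ge|g_w|/2$ for every mixture $w$. Any policy computed from the data has worst-case regret at least $\alpha\log\cosh(g_w/2)\ge\alpha(|g_w|/2-\log2)$ from $s_0$.*

*Proof.* Backward induction gives $V_v^*(Z)=\alpha L_v(Z)+\text{const}$, with a constant that does not depend on $Z$ or $v$. So the action-values of the twins agree away from $s_0$ and differ by $\alpha|g_v|$ at $s_0$.

The twins have the same rewards and base values. The average of their low-order corrections is admissible data for both. On this data a rule returns a single answer, whose error is at least $\alpha|g_w|/2$ in one of the twins.

Let $\pi^\pm$ be the two optimal policies at $s_0$. For any distribution $\pi$, Jensen's inequality gives

$$\tfrac12\mathrm{KL}(\pi\|\pi^+)+\tfrac12\mathrm{KL}(\pi\|\pi^-)\ge-\log\sum_a\sqrt{\pi^+(a)\pi^-(a)}=\log\cosh(g_w/2).$$

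The regret bound follows from (1). ∎

### A.3 Low Orders

We use two known results.

**Hard formulas.** By Sherstov (2022, full version, Theorem 1.2), for each $\delta'>0$ there are constants $\tau,c_0>0$ with the following property. For every large $n$ there is a DNF formula $f:\{\pm1\}^n\to\{0,1\}$, with at most $n^\tau$ terms of at most $\tau$ literals each, that no polynomial of degree less than $d=c_0n^{1-\delta'}$ approximates pointwise within $1/2-1/n$.

Linear programming duality then gives a function $\psi$, orthogonal to all polynomials of degree less than $d$, with $\langle\psi,f\rangle>(1/2-1/n)\|\psi\|_1$. Let $\nu_1$ and $\nu_0$ be its normalized positive and negative parts. These distributions have equal moments of degree less than $d$. For $n\ge40$ they satisfy

$$\mathbb E_{\nu_1}f\ge0.95,\qquad\mathbb E_{\nu_0}f\le0.05 .$$

**A code.** For large $B$ there is a linear code $\mathcal K\subset\{0,1\}^B$ with $|\mathcal K|\le2^{B/4}$ in which any $\lfloor B/25\rfloor$ coordinates of a uniform codeword are uniform. It is the dual of a code meeting the Gilbert–Varshamov bound, since the binary entropy of $1/25$ is below $1/4$.

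Take $\delta'=\delta/16$. We choose $n$ and $B$ in Step 4, in such a way that $Bd\ge50k$.

**Step 1: two distributions with equal low moments.** Let $D=2Bn$. Write $x\in\{\pm1\}^D$ as blocks $x^{l,e}\in\{\pm1\}^n$, for $l\le B$ and $e\in\{0,1\}$.

Draw $y$ uniformly from $\mathcal K$ in case $+$, and uniformly from $\{0,1\}^B$ in case $-$. Given $y$, draw the blocks independently, with $x^{l,y_l}\sim\nu_1$ and $x^{l,1-y_l}\sim\nu_0$.

Consider a monomial in $x$ of degree at most $2k$. Its expectation given $y$ factors over the blocks. A factor depends on $y$ only if the monomial has degree at least $d$ in that block. So the expectation depends on at most $2k/d\le B/25$ coordinates of $y$. The two laws of $x$ therefore have equal moments up to degree $2k$.

They differ on the statistic

$$W(x)=\max_{c\in\mathcal K}\sum_lf(x^{l,c_l}).$$

Taking $c=y$ shows that $\mathbb E_+W\ge0.95B$. In case $-$ we use

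$$W\le\max_{c\in\mathcal K}|\{l:c_l=y_l\}|+\sum_lf(x^{l,1-y_l}).$$

By the sub-Gaussian maximal inequality, the first term has mean at most $B/2+\sqrt{B\log|\mathcal K|/2}\le0.8B$. The second has mean at most $0.05B$. Hence

$$\mathbb E_+W-\mathbb E_-W\ge B/10. \tag{5}$$

**Step 2: distributing $x$ among the tasks.** For $z\in\{\pm1\}^D$ put

$$P_x(z)=2^{-D-1}\Big(1+\frac{x\cdot z}{\sqrt D}\Big)^2 .$$

This is a probability distribution, because $x\cdot z$ has mean 0 and variance $D$ for uniform $z$.

A menu state is a tuple $Z=(z^1,\dots,z^N)$. Under $\mu_\pm$, draw $x$ as in case $\pm$, and then draw the $z^i$ independently from $P_x$. Given $x$, the joint probabilities of any $k$ of the $z^i$ are polynomials in $x$ of degree at most $2k$. By Step 1, any $k$ of the $z^i$ have the same law under $\mu_+$ and $\mu_-$.

The payoffs of task $i$ will depend only on $z^i$ and the action. Thus $g_v=0$ for every $v$ of order at most $k$.

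**Step 3: actions that compute $W$.** An action $a$ names a codeword $c$. For each $l$, it then either passes or claims one term of $f$ on the block $(l,c_l)$. The number $A$ of actions is even, and $\log A\le B\log(2n^\tau+2)$.

Let $h_a$ be the number of claims. Let $J$ be the set of variables that occur in them, and let $\sigma_j$ be the sign required of variable $j\in J$. Then $|J|\le\tau B$.

For uniform signs put $\rho_j=\mathbb E|z_1+\dots+z_j|/j$. The sum has second moment $j$ and fourth moment at most $3j^2$, so Hölder's inequality gives $\rho_j\ge1/\sqrt{3j}$. Define

$$\chi_a(z)=\frac{\mathrm{sgn}\big(\sum_{j\in J}\sigma_jz_j\big)}{\rho_{|J|}\sqrt{3\tau B}}\in[-1,1],\qquad\phi_i(Z,a)=\chi_a(z^i),$$

with $\mathrm{sgn}\,0=0$, and with $\chi_a=0$ if $J$ is empty.

The function $\chi_a$ is odd, so only the linear part of $P_x$ contributes to its mean. For uniform $z$, $\mathbb E[\chi_a(z)z_j]$ equals $\sigma_j/\sqrt{3\tau B}$ if $j\in J$ and is zero otherwise. Therefore

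$$\beta\,\mathbb E_{P_x}\chi_a=\frac G2\sum_{j\in J}\sigma_jx_j,\qquad G=\frac{2\beta}{\sqrt{3\tau BD}}=\frac{\gamma R}{B\sqrt{6\tau n}} .$$

Choose $b_a=G(h_a-|J|/2)$. Then

$$b_a+\beta\,\mathbb E_{P_x}\chi_a=G\big(h_a-|\{j\in J:x_j\ne\sigma_j\}|\big). \tag{6}$$

A true claim contributes $G$, a false claim at most 0, and a pass 0. So the maximum of (6) over actions is $GW(x)$, and its log-sum-exp lies in $[GW(x),\,GW(x)+\log A]$.

Let $w$ be uniform, with $N\ge2\beta^2\log(2A)$. The maximal inequality gives

$$\mathbb E\max_a\beta\Big|\frac1N\sum_i\chi_a(z^i)-\mathbb E_{P_x}\chi_a\Big|\le\beta\sqrt{2\log(2A)/N}\le1 .$$

Log-sum-exp is 1-Lipschitz in the maximum norm. With (5), this gives

$$g_w\ge\gamma\,\big(GB/10-B\log(2n^\tau+2)-2\big). \tag{7}$$

**Step 4: parameters.** Put $k'=\max\{k,R\}\le R^{2-\delta}$, and choose

$$B=\lceil R^{2-\delta/2}/k'\rceil,\qquad n=\lceil R^{2-\delta/4}/B^2\rceil .$$

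For large $R$,

$$R^{\delta/2}\le B\le2R^{2-\delta/2}/k',\qquad R^{3\delta/4}/4\le n\le2R^{2-\delta/4}/B^2\le R^2 .$$

In particular $B$ and $n$ are large. Since $d\ge c_0nR^{-\delta/8}$,

$$Bd\ge c_0R^{2-3\delta/8}/B\ge\tfrac12c_0R^{\delta/8}k'\ge50k,$$

as required.

Also $G\ge R^{\delta/8}/\sqrt{48\tau}$, whereas $\log(2n^\tau+2)=O(\log R)$. So (7) gives $g_w\ge2B+2$ for large $R$. Finally, $B\ge R^{-\delta}\min\{R,R^2/k\}$. Lemma A.4 now proves both claims of Theorem 3.2. ∎

### A.4 High Orders

Let $N=2k$. The menu states are $x\in\{\pm1\}^N$, the actions are $a=\pm1$, and $\phi_i(x,a)=ax_i$ with $b_a=0$. Thus $L_v(x)=\log2+\log\cosh(\beta\,v\cdot x)$.

For $u\in(0,\pi/2]$ put

$$h(x)=\cos\Big(u\sum_ix_i\Big)-\cos^Nu .$$

Under the uniform distribution $h$ has mean zero, and $|h|\le2$. Let $\mu_\pm$ have density $1\pm h/2$ with respect to the uniform distribution. Each $L_{e_i}$ is constant, so $g_{e_i}=0$.

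We use the Fourier identity

$$\mathrm{sech}^2y=\int_0^\infty\frac{\omega\cos\omega y}{\sinh(\pi\omega/2)}\,d\omega .$$

Integrating it twice, and separately setting $y=0$, gives

$$\log\cosh y=\int_0^\infty\frac{1-\cos\omega y}{\omega\sinh(\pi\omega/2)}\,d\omega,\qquad\int_0^\infty\frac{\omega\,d\omega}{\sinh(\pi\omega/2)}=1 .$$

Consequently, with $x$ uniform,

$$g_v=-\gamma\int_0^\infty\frac{K_v(\omega)\,d\omega}{\omega\sinh(\pi\omega/2)},\qquad K_v(\omega)=\mathbb E\big[h(x)\cos(\omega\beta\,v\cdot x)\big].$$

Write $\theta_i=\omega\beta v_i$ and

$$T(t)=\prod_i(\cos u\cos\theta_i+t\sin u\sin\theta_i).$$

Independence of the coordinates gives $K_v=\frac12T(1)+\frac12T(-1)-T(0)$.

**Mixtures of order at most $k$.** For $|t|\le1$, every factor of $T$ has modulus at most 1. At least $k$ factors are identically $\cos u$. Hence

$$|K_v|\le\tfrac12\max_{|t|\le1}|T''(t)|\le\tfrac12\Big(\sum_iu\theta_i\Big)^2\cos^ku=\tfrac12u^2\beta^2\omega^2\cos^ku .$$

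Integrating,

$$|g_v|\le\tfrac12u^2\beta^2\cos^ku. \tag{8}$$

**The uniform mixture $w$.** Here every $\theta_i$ equals $\theta=\omega\beta/N$. Then $T$ is an even power of an affine function. It is convex, so $K_w\ge0$ for all $\omega$. Moreover,

$$K_w\ge\tfrac12\cos^N(u-\theta)-\cos^Nu .$$

Put $\omega_0=Nu/\beta$. For $\omega\in[\omega_0,\omega_0+1]$ we have $\cos^N(u-\theta)\ge1-\beta^2/(2N)\ge1/2$, because $k\ge R^2$. If $\cos^Nu\le1/8$, it follows that $K_w\ge1/8$ on this interval.

Since $\omega\le e^{\omega/e}$ and $\pi/2+1/e<2$, we have $1/(\omega\sinh(\pi\omega/2))\ge2e^{-2\omega}$. Thus

$$|g_w|\ge\tfrac\gamma4e^{-2(\omega_0+1)}\ge\tfrac1{60}e^{-4ku/\beta}. \tag{9}$$

**Choice of $u$.** For the first claim take $u=\pi/2$. Then (8) vanishes, and $4ku/\beta\le8\pi k/R$.

For the second claim take $u=\min\{\pi/2,\kappa/\beta\}$, so that $4ku/\beta\le64\kappa k/R^2$. If $u=\pi/2$, then (8) vanishes again. Otherwise $\cos u\le e^{-u^2/2}\le e^{-2\kappa^2/R^2}$. This gives $\cos^Nu\le e^{-4}<1/8$ and

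$$|g_v|\le\tfrac12\kappa^2e^{-2\kappa^2k/R^2}\le2\eta .$$

In each case, (9) and Lemma A.4 prove Theorem 3.3. ∎

### A.5 Optimal Order

For the upper bound take $q=\lceil4716R^2\rceil$ and $m=\lceil\log_{36}(4/\epsilon)\rceil$. With $\eta=\epsilon^2$, Theorem 3.1 bounds the error by

$$2\cdot36^{-m}+\tfrac12\,6^m\epsilon^2\le\epsilon/2+6\epsilon^{3/2}.$$

This is at most $\epsilon$ when $\epsilon\le1/144$. The order is $mq=O(R^2\log(1/\epsilon))$.

For the lower bound take $\kappa=256$ and $k=\lceil R^2\log(1/\epsilon)/(128\kappa)\rceil$. For $\epsilon$ below an absolute constant, $k\ge R^2$ and

$$\kappa^2e^{-2\kappa^2k/R^2}\le\kappa^2\epsilon^4\le\epsilon^2 .$$

Theorem 3.3 then gives $\mathcal E(k,\epsilon^2)\ge\frac1{120}e^{-64\kappa}\sqrt\epsilon$, which exceeds $\epsilon$ once $\epsilon$ is small enough. By monotonicity, every smaller order fails as well. ∎
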